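# Decentralized Stochastic Control with Partial History Sharing: A Direct Proof by Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayyar, Mahajan and Teneketzis showed that controllers who share part of their history can act optimally on their local data and a common belief, and that a dynamic program produces such strategies. Their proof constructs an equivalent system run by a coordinator and applies the theory of partially observable Markov decision processes (POMDPs) to it. A short, self-contained proof of both results is given here under the original assumptions: a finite horizon, finite state, observation and action sets, and independent noises. The values of the shared memory form a tree, along which joint probabilities propagate linearly. One finite sum over this tree writes the cost of any strategy as a constant plus nonnegative terms, and the strategy produced by the dynamic program makes every term zero. No coordinator, filtering theorem or result of Markov decision theory is used. The same sum characterizes all optimal strategies and, for time-homogeneous models, solves the discounted infinite horizon problem.

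**Index Terms.** Decentralized Control, Common Information, Dynamic Programming, Team Theory

## I. Introduction

When several controllers act on different data, a decision has two effects: it moves the state, and it changes what the other controllers can infer. The second effect prevents a direct use of classical dynamic programming. Nayyar, Mahajan and Teneketzis [1] overcame this difficulty for the *partial history sharing* model, in which controllers copy some of their data to a shared memory that is never erased. For finite sets and a finite horizon they proved (a) a *structural result*, that the shared memory can be replaced by a conditional distribution without loss of optimality [1, Theorem 2], and (b) a *dynamic programming decomposition* on the space of these distributions [1, Theorem 3].

We know of two routes to these results: (i) the *coordinator route* and (ii) the *compression route*.

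The coordinator route is that of [1] and its predecessor [2]. It introduces a second system, in which a fictitious agent sees the shared memory and tells each controller how to use its local data. That system is proved to be a POMDP and to be equivalent to the original one, and the POMDP theorem then supplies the optimality. Later expositions present the results in the same way [3], [4].

The compression route gives conditions under which a summary of the data is sufficient for control, and then checks them for the common belief. Kao and Subramanian [5], building on [6], start from a dynamic program over the coordinator's full history and compress that history. Tavafoghi, Ouyang and Teneketzis [7] give conditions under which local data can be compressed as well. These works seek greater generality, and they need more apparatus than [1].

A related method, Witsenhausen's standard form [8] (see also [9]), works with unconditional distributions. Its state is the joint distribution of all current data, shared memory included, and its decision is an entire control law. It therefore leads to a different and larger dynamic program.

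In this paper we also use unconditional probabilities, but we keep a separate vector of them for each value of the shared memory. These vectors obey a linear recursion. When the dynamic program of [1] is written in terms of them, its equations can simply be added up.

### A. The Argument for a Static Team Problem

Suppose there is one stage. All controllers see $C$, controller $i$ also sees $Y^i$, and the cost is $l(X,\mathbf U)$, with all variables finite valued. Put $S=(X,\mathbf Y)$ and $p_c(s)=\mathbb P(S=s,\,C=c)$. If $\gamma_c(s)$ is the joint action that a strategy takes when $C=c$ and $S=s=(x,\mathbf y)$, then the expected cost is
$$\sum_c\ \sum_s p_c(s)\,l(x,\gamma_c(s)).$$
Each $\gamma_c$ occurs in only one inner sum. Rescaling $p_c$ by a positive number does not change the minimizers of that sum. So $\gamma_c$ can be chosen as a function of $\mathbb P(S\mid C=c)$.

With several stages, $\gamma_c$ also affects the later vectors $p$. The value function charges for this effect, and we will see that the charges cancel in the total.

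### B. Contributions of the Paper

The contribution is a simpler proof of Theorems 2 and 3 of [1], with the same hypotheses and conclusions. It consists of the law of total probability (Lemma 1) and one cancellation (Proposition 1), and it relies on no cited result. It also shows that the minimization in the dynamic program is necessary for optimality at every value of the shared memory that has positive probability.

The individual devices are not new. The model, the prescriptions, the enlarged state and the dynamic program come from [1]. Linear recursions for unnormalized distributions are standard in filtering [10]. The cancellation of a normalizing constant against the probability of an observation is used by Åström [11] and by Smallwood and Sondik [12] to find the shape of POMDP value functions. Adding Bellman inequalities with probability weights is the weak duality argument for Markov decision processes [13], and the resulting identity is of the performance difference type [14]. Our observation is that these devices apply directly to an arbitrary decentralized strategy. Both the reduction to a POMDP and the further reduction to a belief process can then be dropped.

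### C. Notation

Subscripts denote time and superscripts denote controllers. Bold letters collect all controllers, as in $\mathbf U_t=(U^1_t,\dots,U^n_t)$. The set of probability distributions on a finite set $\mathcal S$ is $\Delta(\mathcal S)$. Distributions are row vectors and costs are column vectors. For a nonnegative row vector $p$, write
$$|p|=\sum_s p(s),\qquad \langle p\rangle=p/|p|,$$
and let $\langle 0\rangle$ be the uniform distribution. Thus $p=|p|\langle p\rangle$ always, and $\langle ap\rangle=\langle p\rangle$ for $a>0$. Results of [1] are numbered as in its arXiv version.

### D. Organization

Section II states the model. Section III contains the whole proof and compares it with earlier ones. Section IV treats a smaller information state and common observations, and Section V treats the discounted problem. Section VI concludes.

## II. Problem Formulation

The model is that of [1, Section II-A].

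*1) The dynamic system.* There are $n$ controllers and $T$ time steps. The state $X_t$, the observations $Y^i_t$ and the actions $U^i_t$ take values in nonempty finite sets $\mathcal X_t$, $\mathcal Y^i_t$ and $\mathcal U^i_t$. They satisfy
$$X_{t+1}=f_t(X_t,\mathbf U_t,W^0_t),\qquad Y^i_t=h^i_t(X_t,W^i_t). \tag{1}$$
The initial state $X_1$ and all the noises $W^j_t$ are mutually independent and have given distributions.

*2) The data of a controller.* Controller $i$ has a local memory $M^i_t\in\mathcal M^i_t$, and every controller can read a shared memory $C_t$. All memories start empty. Actions are chosen as
$$U^i_t=g^i_t(Y^i_t,M^i_t,C_t). \tag{2}$$
A *strategy* $g$ is any collection of such functions.

*3) The memory updates.* After acting, controller $i$ sends a subcollection $Z^i_t$ of $\{M^i_t,Y^i_t,U^i_t\}$ to the shared memory. It keeps a subcollection of the remainder as $M^i_{t+1}$. Both selections follow protocols fixed in advance. The shared memory becomes
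$$C_{t+1}=(C_t,\mathbf Z_t). \tag{3}$$
Delayed sharing, periodic sharing, control sharing and no sharing all arise from particular protocols [1, Section II-B].

*4) The optimization problem.*

**Problem 1.** For the finite model above and a given cost function $l$, find a strategy that minimizes
$$J(g)=\mathbb E^g\Big[\sum_{t=1}^T l(X_t,\mathbf U_t)\Big].$$

## III. Main Results

The proof has three stages:

1. Write a linear recursion for the joint probabilities under an arbitrary strategy.
2. Add up the equations of the dynamic program, weighted by these probabilities.
3. Read off the structural result and the optimality of the dynamic program.

### Stage 1: A linear recursion on the tree of shared memories

Let $\mathcal Z_t$ be the finite set of values of $\mathbf Z_t$ (a singleton if nothing is sent). By (3), $C_t$ takes values in the set of strings $\mathcal C_t=\mathcal Z_1\times\dots\times\mathcal Z_{t-1}$. These strings form a tree. Its root is the empty string $\varnothing$, and the children of $c\in\mathcal C_t$, for $t<T$, are the strings $cz$ with $z\in\mathcal Z_t$.

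Let $S_t=(X_t,\mathbf Y_t,\mathbf M_t)$, with values $s=(x,\mathbf y,\mathbf m)$ in the product set $\mathcal S_t$. The distribution $\mu$ of $S_1$ is the same for all strategies. For $t<T$, put $N_t=(W^0_t,W^1_{t+1},\dots,W^n_{t+1})$. Equation (1) and the protocols define a function $F_t$, not involving the strategy, such that
$$(S_{t+1},\mathbf Z_t)=F_t(S_t,\mathbf U_t,N_t). \tag{4}$$
Under any strategy, $(S_t,C_t)$ is a function of $(S_1,N_1,\dots,N_{t-1})$, so it is independent of $N_t$.

A *prescription* at time $t$ is a tuple $\gamma=(\gamma^1,\dots,\gamma^n)$ of maps $\gamma^i:\mathcal Y^i_t\times\mathcal M^i_t\to\mathcal U^i_t$. Let $\mathcal G_t$ be the finite set of prescriptions, and write $\gamma(s)=(\gamma^i(y^i,m^i))_{i=1}^n$. Define the vector $L^\gamma_t$ and, for $t<T$, the matrices $K^{\gamma,z}_t$ by
$$L_t^\gamma(s)=l(x,\gamma(s)),\qquad K_t^{\gamma,z}(s,s')=\mathbb P\big(F_t(s,\gamma(s),N_t)=(s',z)\big).$$

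Given a strategy $g$ and a string $c\in\mathcal C_t$, put
$$\gamma_c=\big(g^i_t(\cdot,\cdot,c)\big)_{i=1}^n,\qquad p_c(s)=\mathbb P^g(S_t=s,\,C_t=c),\qquad \pi_c=\langle p_c\rangle .$$
By definition, $\Pi_t:=\pi_{C_t}$ is the conditional distribution of $S_t$ given $C_t$.

**Lemma 1.** *For every strategy $g$, we have $p_\varnothing=\mu$,*
$$p_{cz}=p_c\,K_t^{\gamma_c,z}\qquad(t<T,\ c\in\mathcal C_t,\ z\in\mathcal Z_t), \tag{5}$$
*and*
$$J(g)=\sum_{t=1}^T\sum_{c\in\mathcal C_t}p_c\,L_t^{\gamma_c}. \tag{6}$$

*Proof.* On the event $\{S_t=s,\,C_t=c\}$ the joint action is $\gamma_c(s)$, so the cost is $L^{\gamma_c}_t(s)$. This gives (6). The event is independent of $N_t$, so by (4)
$$\mathbb P^g(S_t=s,\ C_t=c,\ S_{t+1}=s',\ \mathbf Z_t=z)=p_c(s)\,K_t^{\gamma_c,z}(s,s').$$
Summing over $s$ gives (5). ∎

### Stage 2: Summing the dynamic program over the tree

For $t=T,\dots,1$, $\pi\in\Delta(\mathcal S_t)$ and $\gamma\in\mathcal G_t$, define
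$$Q_t(\pi,\gamma)=\pi L_t^\gamma+\sum_{z\in\mathcal Z_t}|\pi K_t^{\gamma,z}|\;V_{t+1}\big(\langle\pi K_t^{\gamma,z}\rangle\big),\qquad V_t(\pi)=\min_{\gamma\in\mathcal G_t}Q_t(\pi,\gamma). \tag{7}$$
Here and in (9), the sum over $z$ is absent when $t=T$.

This is the dynamic program of [1, Theorem 3] with the expectation written out. Indeed, if $S_t$ has distribution $\pi$ and $\gamma$ is applied, then $(\pi K_t^{\gamma,z})(s')$ is the probability that $S_{t+1}=s'$ and $\mathbf Z_t=z$. So $|\pi K_t^{\gamma,z}|$ is the probability of $z$, and $\langle\pi K_t^{\gamma,z}\rangle$ is the updated belief, denoted $\eta_t(\pi,\gamma,z)$ in [1].

**Proposition 1.** *For every strategy $g$,*
$$J(g)=V_1(\mu)+\sum_{t=1}^T\sum_{c\in\mathcal C_t}|p_c|\,\big[Q_t(\pi_c,\gamma_c)-V_t(\pi_c)\big]. \tag{8}$$

*Proof.* For $c\in\mathcal C_t$ put $v_c=|p_c|\,V_t(\pi_c)$. By (5), $|p_c|\,\pi_cK_t^{\gamma_c,z}=p_{cz}$. Multiplying (7) by $|p_c|$ therefore gives
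$$|p_c|\,\big[Q_t(\pi_c,\gamma_c)-V_t(\pi_c)\big]=p_cL_t^{\gamma_c}+\sum_{z\in\mathcal Z_t}v_{cz}-v_c. \tag{9}$$
(If $p_c=0$, every term is zero.) Add (9) over all nodes of the tree. By (6), the terms $p_cL_t^{\gamma_c}$ add up to $J(g)$. Every node other than the root has exactly one parent, so its $v$ is added once and subtracted once. Only $-v_\varnothing=-V_1(\mu)$ remains. ∎

### Stage 3: Structural result and dynamic program

**Theorem 1 (Structural Result; [1, Theorem 2]).** *Problem 1 has an optimal strategy of the form*
$$U^i_t=\hat g^i_t(Y^i_t,M^i_t,\Pi_t),\qquad i=1,\dots,n, \tag{10}$$
*where $\Pi_t$ is the conditional distribution of $(X_t,\mathbf Y_t,\mathbf M_t)$ given $C_t$ under the control laws used before time $t$.*

**Theorem 2 (Dynamic Programming Decomposition; [1, Theorem 3], with a converse).** *In Problem 1, for each $t$ and $\pi\in\Delta(\mathcal S_t)$, let $\Psi_t(\pi)=(\Psi^1_t(\pi),\dots,\Psi^n_t(\pi))$ be any minimizer in (7). Then the laws $\hat g^i_t(\cdot,\cdot,\pi)=\Psi^i_t(\pi)$ in (10) define an optimal strategy, whose cost is $V_1(\mu)$. Moreover, an arbitrary strategy is optimal if and only if, for all $t$ and all $c\in\mathcal C_t$ of positive probability under it, $\gamma_c$ minimizes $Q_t(\pi_c,\cdot)$.*

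*Proof of Theorems 1 and 2.* Every bracket in (8) is nonnegative, so $J(g)\ge V_1(\mu)$ for all $g$.

Starting from $p_\varnothing=\mu$ and moving away from the root, define
$$\gamma_c=\Psi_t(\langle p_c\rangle),\qquad p_{cz}=p_cK_t^{\gamma_c,z}.$$
Then $g^i_t(y,m,c)=\gamma^i_c(y,m)$ is a strategy of the form (2). By Lemma 1, its joint probabilities obey the same recursion, so they are the vectors $p_c$ just defined. Hence $\gamma_{C_t}=\Psi_t(\Pi_t)$, which is (10), and $\Pi_t$ involves only the laws before time $t$. For this strategy every bracket in (8) is zero. Its cost is thus $V_1(\mu)$, and it is optimal.

Finally, by (8), a strategy has cost $V_1(\mu)$ exactly when every bracket with $|p_c|>0$ is zero. ∎

The proof is now complete.

**Remark 1.** Normalizing (5) gives $\Pi_{t+1}=\eta_t(\Pi_t,\gamma_{C_t},\mathbf Z_t)$ almost surely. This is the belief update of [1], so the controllers need not store $C_t$.

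**Remark 2.** No property of $\mu$ was used. Start the system at any time $t$, with $S_t$ drawn from any $\pi\in\Delta(\mathcal S_t)$ independently of $N_t,\dots,N_{T-1}$. The same proof shows that the least expected remaining cost is $V_t(\pi)$, and that $\Psi_t,\dots,\Psi_T$ attain it.

### A. Comparison with the Coordinator and Compression Routes

In [1], the optimization itself is carried out by the POMDP theorem, which is quoted without proof [1, Theorem 1]. The usual proof of that theorem shows that the belief is a controlled Markov process and then applies the optimality theorem for fully observed processes (see the outline in [3, Section 3]). The table lists the steps of the coordinator route when it is written out in full.

| Step of the coordinator route | Counterpart here |
|---|---|
| Define a second system, with decision rules that depend on past prescriptions | None |
| Prove that the two systems are equivalent, in both directions | $\gamma_c$ is notation for $g_t(\cdot,\cdot,c)$ |
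| Verify the POMDP transition property given the whole history | Equation (4) and the independence of $N_t$ |
| Derive the nonlinear filter and its independence of the strategy | The linear equation (5) |
| Prove that the belief is a controlled Markov process | None |
| Compare conditional costs-to-go by backward induction | The finite sum (8) |
| Translate the solution back to the original system | None |

The compression route of [5] keeps the coordinator. In place of the POMDP theorem it uses a dynamic program on full histories, a comparison between that program and a compressed one, and a verification that the belief meets the compression conditions. None of these is needed above. That route also covers approximate compression and compression of local data, which we do not address.

## IV. Simplifications and Generalizations

Stages 2 and 3 use the dynamics and the cost only through Lemma 1. For each variant in [1, Section IV], it is therefore enough to check that lemma.

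### A. A Smaller Common Information State

Take $S_t=(X_t,\mathbf M_t)$ and $N_t=(W^0_t,W^1_t,\dots,W^n_t)$. Again $N_t$ is independent of $(S_t,C_t)$. If $S_t=s=(x,\mathbf m)$ and $\gamma$ is applied, then $Y^i_t=h^i_t(x,W^i_t)$ and $U^i_t=\gamma^i(Y^i_t,m^i)$. So the cost and the pair $(S_{t+1},\mathbf Z_t)$ are fixed functions of $(s,\gamma,N_t)$. Let $L^\gamma_t(s)$ be the mean of that cost, and let $K_t^{\gamma,z}(s,s')$ be the probability that the pair equals $(s',z)$.

**Corollary 1 ([1, Theorem 4]).** *With these $L$ and $K$, Theorems 1 and 2 hold for Problem 1 with $\Pi_t=\mathbb P(X_t,\mathbf M_t\mid C_t)$.*

*Proof.* The event $\{S_t=s,\,C_t=c\}$ is independent of $N_t$, so it contributes $p_c(s)L_t^{\gamma_c}(s)$ to the expected cost at time $t$. This gives (6), and the proof of (5) is unchanged. ∎

### B. Common Observations

Suppose that, before acting, all controllers also see a finite valued observation $Y^{com}_t=h^{com}_t(X_t,W^{com}_t)$, which then stays in the shared memory. Assume that the noises $W^{com}_t$ are independent of one another and of $X_1$ and the other noises.

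**Corollary 2 ([1, Section IV-B]).** *In this model, Theorems 1 and 2 and Corollary 1 hold with $\Pi_t$ conditioned on $(C_t,Y_t^{com})$. In (7), $z$ ranges over the values of $(\mathbf Z_t,Y^{com}_{t+1})$, where $\mathbf Z_t$ denotes the local data sent. The optimal cost is $\mathbb E[V_1(\Pi_1)]$.*

*Proof.* Put $R_t=(\mathbf Z_t,Y^{com}_{t+1})$ and append $W^{com}_{t+1}$ to $N_t$. The commonly known data at time $t$ form the string $(Y^{com}_1,R_1,\dots,R_{t-1})$. With $R_t$ in place of $\mathbf Z_t$, the proofs of (5) and (6) are unchanged. There is now one root for each value $y$ of $Y^{com}_1$, and its vector $p_y(s)=\mathbb P(S_1=s,\,Y^{com}_1=y)$ does not depend on the strategy. Adding (9) over all nodes gives (8) with the constant $\sum_y v_y=\mathbb E[V_1(\Pi_1)]$ in place of $V_1(\mu)$. Stage 3 then applies, starting from each root. ∎

## V. Extension to Infinite Horizon

Consider the model of Section II with cost
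$$J(g)=\mathbb E^g\Big[\sum_{t=1}^\infty\beta^{t-1}l(X_t,\mathbf U_t)\Big],\qquad 0\le\beta<1.$$
Assume that it is *time-homogeneous*: the finite sets of states, observations, actions, local memories and messages, the functions in (1), the noise distributions and the memory protocols do not depend on $t$. (Empty memory slots hold a dummy symbol.) The condition on the protocols is implicit in [1, Section V]. Then $\mathcal S$, $\mathcal G$, $L^\gamma$ and $K^{\gamma,z}$ carry no time index.

**Theorem 3 ([1, Theorem 5]).** *In the time-homogeneous discounted model, the equations*
$$Q(\pi,\gamma)=\pi L^\gamma+\beta\sum_z|\pi K^{\gamma,z}|\,V\big(\langle\pi K^{\gamma,z}\rangle\big),\qquad V(\pi)=\min_{\gamma\in\mathcal G}Q(\pi,\gamma) \tag{11}$$
*have a unique bounded solution $V$ on $\Delta(\mathcal S)$. For any choice of minimizers $\Psi(\pi)$, the time-invariant laws $U^i_t=\Psi^i(\Pi_t)(Y^i_t,M^i_t)$ are optimal, with cost $V(\mu)$.*

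*Proof.* Since $\sum_z|\pi K^{\gamma,z}|=1$, the map $V\mapsto\min_\gamma Q(\cdot,\gamma)$ is a $\beta$-contraction on bounded functions in the supremum norm. It therefore has a unique fixed point.

Fix a strategy and put $v_c=|p_c|V(\pi_c)$. Equation (9) now holds at every node, with a factor $\beta$ in front of the sum over $z$. Multiply it by $\beta^{t-1}$ and add over $c\in\mathcal C_t$ and $t\le T$:
$$\sum_{t=1}^T\beta^{t-1}\sum_{c\in\mathcal C_t}|p_c|\big[Q(\pi_c,\gamma_c)-V(\pi_c)\big]=\mathbb E^g\Big[\sum_{t=1}^T\beta^{t-1}l(X_t,\mathbf U_t)\Big]-V(\mu)+\beta^T\!\!\sum_{c\in\mathcal C_{T+1}}\!\!v_c .$$
The last term is at most $\beta^T\sup|V|$ in absolute value, and $l$ is bounded. So the right side tends to $J(g)-V(\mu)$ as $T\to\infty$. The left side is nonnegative for every strategy. It is zero for the strategy built from $\Psi$ as in Stage 3. ∎

## VI. Discussion and Conclusions

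For the finite model, the structural result and the dynamic program of [1] both follow from the identity (8). The proof also shows what each modeling assumption does.

- *Independent noises and fixed local protocols* give the linear recursion (5), with matrices that depend on $c$ only through $\gamma_c$.
- *A shared memory that is never erased* gives each node a single parent, so that the terms $v_c$ cancel.
- *A shared memory that every controller can read* allows the prescriptions to be chosen separately at each node, so that all brackets can be made zero at once.

Since (8) is an equality, it also measures the loss from solving (7) inexactly. If a strategy's prescriptions come within $\varepsilon_t$ of the minimum at every node of $\mathcal C_t$ that it reaches, then its cost is within $\varepsilon_1+\dots+\varepsilon_T$ of the optimum. The dynamic program itself is that of [1], so the computational effort of solving it is unchanged.

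## References

[1] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, vol. 58, no. 7, pp. 1644–1658, 2013. arXiv:1209.1695.

[2] A. Nayyar, A. Mahajan, and D. Teneketzis, "Optimal control strategies in delayed sharing information structures," *IEEE Trans. Autom. Control*, vol. 56, no. 7, pp. 1606–1620, 2011.

[3] A. Mahajan and M. Mannan, "Decentralized stochastic control," *Ann. Oper. Res.*, vol. 241, pp. 109–126, 2016. arXiv:1310.4545.

[4] E. C. Garrido-Merchán, "When is a game a Markov decision process? Correspondences between game theory and reinforcement learning," arXiv:2610.41962, 2026.

[5] H. Kao and V. Subramanian, "Common information based approximate state representations in multi-agent reinforcement learning," in *Proc. AISTATS*, 2022. arXiv:2110.12603.

[6] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *J. Mach. Learn. Res.*, vol. 23, 2022.

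[7] H. Tavafoghi, Y. Ouyang, and D. Teneketzis, "A unified approach to dynamic decision problems with asymmetric information, Part I: Non-strategic agents," arXiv:1812.01130, 2018.

[8] H. S. Witsenhausen, "A standard form for sequential stochastic control," *Math. Systems Theory*, vol. 7, no. 1, pp. 5–11, 1973.

[9] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet, "Optimally solving Dec-POMDPs as continuous-state MDPs," *J. Artif. Intell. Res.*, vol. 55, pp. 443–497, 2016.

[10] R. J. Elliott, L. Aggoun, and J. B. Moore, *Hidden Markov Models: Estimation and Control*. Springer, 1995.

[11] K. J. Åström, "Optimal control of Markov processes with incomplete state information II: The convexity of the loss function," *J. Math. Anal. Appl.*, vol. 26, pp. 403–406, 1969.

[12] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, vol. 21, no. 5, pp. 1071–1088, 1973.

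[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[14] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.
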